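\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\ZZ}{\mathcal{Z}}

\title{On the upcrossings and overflows\\ of fluid queues driven by local time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the stationary fluid queue whose input is the local time of a strong Markov process. Konstantopoulos, Kyprianou and Salminen found the joint law of a busy period, the following idle period and the maximum content. Under the same assumptions, we obtain the joint law of these three variables and the numbers of upcrossings of all intervals during the busy period. For finitely many intervals, nested or not, the transform is an explicit rational function of finitely many values of the scale functions. For a locally finite mixture of intervals it is given by the unique solution of a nonlinear integral equation. We deduce the joint law of the amounts of fluid lost by finitely many buffers of different sizes fed by the same input. The underlying exit identities for finitely many nondegenerate intervals hold for every spectrally negative L\'evy process with nonmonotone paths.
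\end{abstract}

\section{Introduction}

Let $X=(X_t,\,t\in\R)$ be a stationary strong Markov process with c\`adl\`ag paths in $\R_+$, and let $L$ be its local time at $0$. We work under the hypotheses of Konstantopoulos, Kyprianou and Salminen \cite{KKS}:
\begin{itemize}\em
\item[\bf (A1)] $L$ is a stationary, adapted random Radon measure on $\R$.
\item[\bf (A2)] The pair $(X,L)$ regenerates at every finite stopping time $T$ with $X_T=0$.
\item[\bf (A3)] For such $T$, the inverse $l\mapsto\inf\{t>0: L[T,T+t]>l\}$ is a subordinator. (This is automatic if $L$ is continuous.)
\item[\bf (A4)] The rate $\mu=EL(0,1]$ lies in $(0,1)$.
\item[\bf (A5)] The drift of the subordinator in (A3) is $1-\delta$ with $\delta>0$.
\end{itemize}
The content of the queue with input $L$ and unit service rate is
\[
Q_t=\sup_{s\le t}\{L(s,t]-(t-s)\},\qquad t\in\R .
\]
It alternates between busy and idle periods. Let $P^0$ be the Palm probability under which a busy period begins at time $0$. Write $B$ for the length of this busy period, $I$ for the length of the next idle period, and $Q^*$ for the supremum of $Q$ on $[0,B)$.

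The model was introduced in \cite{MNS} and developed in \cite{KoSa,KKSS}. The main theorem of \cite{KKS} states that, for $\alpha,\beta,x\ge0$,
\begin{equation}\label{triple}
E^0\big[e^{-\alpha B-\beta I}\1(Q^*\le x)\big]=1-\frac{Z_0(x)}{\delta\,W^{(\alpha)}(x)},
\end{equation}
where $W^{(\alpha)}$ and $Z_0$ are scale functions of a spectrally negative L\'evy process $\Lambda$. Their definitions are recalled in Section \ref{joint}.

The maximum describes only the largest oscillation of a busy period. To describe all of them, let $\Delta$ be the set of intervals $J=[c,d]$ with $0\le c\le d$ and $d>0$, and put $|J|=d-c$. The \emph{number of upcrossings} $N(J)$ is the largest $k\ge0$ for which there are times
\begin{equation}\label{defN}
0\le t_1<s_1<t_2<\dots<s_{k-1}<t_k<B\quad\text{with}\quad Q_{t_i}\ge d,\quad Q_{s_i}<c .
\end{equation}
The field $N$ determines $Q^*=\sup\{d:N([0,d])=1\}$. It also determines, for every $K>0$, the amount $O(K)$ of fluid that a buffer of size $K$ would lose during the busy period. In fatigue analysis, $N$ is a standard encoding of the rainflow cycles of a path \cite{R}.

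In this paper we find the joint law of $(B,I,Q^*)$ and the whole field $N$. Under (A1)--(A5), for every measure $m$ on $\Delta$ giving finite mass to the subintervals of $[0,x]$, we show that
\[
E^0\Big[e^{-\alpha B-\beta I-\int N\,dm}\,\1(Q^*\le x)\Big]=1-\frac{Z_m(x)}{\delta\,W_m(0,x)} .
\]
If $m$ has $n$ atoms, $W_m$ and $Z_m$ come from the functions in \eqref{triple} by $n$ explicit rational steps (Theorem \ref{finite}). In general they solve an integral equation (Theorem \ref{general}). For the vector $(O(K_1),\dots,O(K_n))$ we solve that equation by convolution series (Proposition \ref{losses}). Formula \eqref{triple} is the case $m=0$.

The exit identity behind \eqref{triple} has been extended to include occupation integrals \cite{LP}, local times at finitely many levels \cite{LZ}, integrals of functions of the position and the running supremum \cite{CR}, and general positive co-natural additive functionals \cite{NoP}. For our process $\Lambda$, the functionals of \cite{LP,LZ,NoP} correspond to measures $m$ carried by one-point intervals. The upcrossing number of a nondegenerate interval is not an additive functional of $\Lambda$, since one must remember on which side the path was last. For $n$ nested intervals this memory has up to $2^n$ states.

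A single interval or a single buffer can be treated by regeneration, and those cases are not the novelty here. See \cite{J} for the crossings of one interval by a Markov chain, \cite{IP} for reflection at two barriers, and \cite{NeP,S} for the Brownian excursion observed at one scale. Statistics of the oscillations of Brownian motion with drift are computed with finite automata in \cite{Ba}. To our knowledge, the joint law for arbitrary families of intervals, or for several buffer sizes, has not been expressed through scale functions before.

The proof uses two ideas from elsewhere. A large oscillation erases the memory of smaller ones; this is the wiping-out property of hysteresis theory \cite{M}. One should therefore treat oscillations in order of increasing size, as in the renormalisation scheme of \cite{LMF}.

\section{A closer look at the upcrossings}\label{closer}

Under $P^0$, put $L^{-1}_l=\inf\{t>0:L[0,t]>l\}$ and $\Lambda_l=l-L^{-1}_l$. Let
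\[
\tau_b=\inf\{t\ge0:\Lambda_t\ge b\},\qquad \sigma_a=\inf\{t\ge0:\Lambda_t<a\}.
\]
We use the following facts from \cite[Section 2]{KKS}. The process $\Lambda$ is a spectrally negative L\'evy process of bounded variation, with drift $\delta$ and negative mean. It does not creep downwards, and $0$ is irregular for $(-\infty,0)$. Almost surely, $Q_t=L[0,t]-t$ on $[0,B)$, and
\begin{equation}\label{dictionary}
B=\sigma_0,\qquad I=-\Lambda_{\sigma_0},\qquad \{Q^*\le x\}=\{\sigma_0<\tau_x\}.
\end{equation}
We write $\PP_y$ for the law of $\Lambda$ started at $y$.

Attach to each $J=[c,d]\in\Delta$ a \emph{relay}, which is either armed or unarmed. At time $0$ it is armed if and only if $\Lambda_0<d$. An armed relay \emph{fires}, and becomes unarmed, when $\Lambda$ next reaches $d$. An unarmed relay becomes armed when $\Lambda$ next passes below $c$. Let $N_t(J)$ be the number of firings in $(0,t]$. It is a.s.\ finite: for $c<d$ because paths are c\`adl\`ag, and for $c=d$ by irregularity and the strong Markov property. Statements that hold a.s.\ for each $J$ will be integrated in $J$ by Fubini's theorem without further comment.

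\begin{lemma}\label{same}
For each $J\in\Delta$ we have $N(J)=N_{\sigma_0}(J)$, $P^0$-a.s.
\end{lemma}

\begin{proof}
The number $N_{\sigma_0}(J)$ is given by \eqref{defN} with $\Lambda$ in place of $Q$. The completed graph
\[
\Gamma=\{(t,l):L[0,t)\le l\le L[0,t]\}=\{(t,l):L^{-1}_{l-}\le t\le L^{-1}_l\}
\]
is a continuous monotone curve. Follow the function $l-t$ along $\Gamma$ from $(0,0)$ to $(B,B)$. It increases on vertical segments and decreases on horizontal ones. We obtain $Q$ by omitting each vertical segment except for its final point, and $\Lambda$ by doing the same with the horizontal segments. It suffices to show that neither omission reduces the number of upcrossings.

Take a sequence of points of $\Gamma$ that are alternately high (value $\ge d$) and low (value $<c$), as in \eqref{defN}. On a vertical segment, move a high point to the end, and a low point to a retained point just before the beginning. On a horizontal segment, move a low point to the end, and a high point to a retained point just before the beginning. The order and the inequalities are preserved, unless some horizontal segment begins exactly at the value $d$.

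That exception means $\Lambda_{l-}=d>\Lambda_l$ for some $l$. The set $\{l:\Lambda_l=d\}$ is Lebesgue null, because $\Lambda$ has derivative $\delta>0$ almost everywhere. By the compensation formula the exception has probability zero.
\end{proof}

For $K>0$, let $Q^K$ be the content of a buffer of size $K$ which has the same input and is empty at time $0-$. On $[0,B)$ we have $Q^K=Q+R^K-O^K\in[0,K]$. Here $R^K$ and $O^K$ are nondecreasing, vanish at $0-$, and charge only $\{Q^K=0\}$ and $\{Q^K=K\}$ respectively. The loss is $O(K)=O^K_{B-}$. The next lemma is a form of \L ochowski's indicatrix theorem for truncated variation \cite{Lo}; we include the short argument.

\begin{lemma}\label{indicatrix}
For $K>0$, $\;O(K)=\int_0^\infty N([c,c+K])\,dc$.
\end{lemma}

\begin{proof}
Put $M=O^K-R^K$, so that $M\le Q\le M+K$. If $M_s\le c<M_t$ with $s<t$, then $O^K$ charges $\{r\in(s,t]:M_r>c\}$. Hence $Q_r=M_r+K>c+K$ for some $r\in(s,t]$. In the same way, $M_s\ge c>M_t$ gives $Q_r=M_r<c$ for some $r\in(s,t]$; in particular $M\ge0$. Conversely, $Q_r\ge c+K$ implies $M_r\ge c$, and $Q_r<c$ implies $M_r<c$.

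For $c>0$ it follows that $N([c,c+K])$ lies between the numbers of passages of $M$ from $(-\infty,c)$ to $(c,\infty)$ and to $[c,\infty)$. These agree for all but countably many $c$. By Banach's indicatrix theorem, their integral over $c$ is the positive variation of $M$. This equals $O(K)$, since $dO^K$ and $dR^K$ are mutually singular.
\end{proof}

From here to the end of the proof of Theorem \ref{finite}, $\Lambda$ may be any spectrally negative L\'evy process with nonmonotone paths. If it has unbounded variation, we require all intervals to be nondegenerate and all measures on $\Delta$ to have finite support.

Call a stopping time $R$ \emph{fresh} for $J'=[c',d']$ if, a.s.\ on $\{R<\infty\}$ and after any firing at time $R$, the relay $J'$ is armed exactly when $\Lambda_R<d'$. The relay is then in the state it would have if the process were started at $\Lambda_R$. With $\vartheta$ denoting the shift of paths, we get
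\begin{equation}\label{add}
N_{R+t}(J')=N_R(J')+N_t(J')\circ\vartheta_R .
\end{equation}

\begin{lemma}\label{fresh}
{\rm(i)} If $\Lambda_0\le b$, then $\tau_b$ is fresh for every $J'\in\Delta$.

{\rm(ii)} Each firing time of $J$ is fresh for every $J'$ with $|J'|\le|J|$.
\end{lemma}

\begin{proof}
At these times, a relay with $d'$ not exceeding the current position is unarmed. We must show that the other relays are armed. In (i) the position is $b$, and a relay with $d'>b$ started armed and has not fired.

In (ii) let $J=[c,d]$. The position is $d$, and $d'>d$ forces $c'>c$. Consider the time at which $J$ was last armed. Either this is time $0$ and $\Lambda_0<d<d'$, or the position was then at most $c<c'$. In both cases $J'$ was armed at that time. Since then $\Lambda$ has not exceeded $d$, so $J'$ has not fired.
\end{proof}

\section{The joint law}\label{joint}

Let $\psi(\theta)=\log\E_0e^{\theta\Lambda_1}$, and let $\Phi(\alpha)$ be the largest root of $\psi(\theta)=\alpha$. The scale function $W^{(\alpha)}$ is the continuous increasing function on $[0,\infty)$ with Laplace transform $1/(\psi(\theta)-\alpha)$, $\theta>\Phi(\alpha)$. We write $W=W^{(0)}$. In the bounded variation case $W^{(\alpha)}(0)=1/\delta$. Fix $\alpha,\beta\ge0$ and put, for $0\le a\le b$,
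\[
W_0(a,b)=W^{(\alpha)}(b-a),\qquad
Z_0(b)=e^{\beta b}\Big(1+(\alpha-\psi(\beta))\int_0^be^{-\beta y}W^{(\alpha)}(y)\,dy\Big).
\]

For a finite measure $m$ on $\Delta$ and $0\le a\le y\le b$, define
\begin{gather*}
F^a_t=\exp\Big\{-\alpha t-\int_{J\subset[a,\infty)}N_t(J)\,m(dJ)\Big\},\\
U_m(a,y,b)=\E_y\big[F^a_{\tau_b};\,\tau_b<\sigma_a\big],\qquad
D_m(y,b)=\E_y\big[F^0_{\sigma_0}e^{\beta\Lambda_{\sigma_0}};\,\sigma_0<\tau_b\big].
\end{gather*}
For $m=0$ we have the classical identities
\begin{equation}\label{classical}
U_0(a,y,b)=\frac{W_0(a,y)}{W_0(a,b)},\qquad
D_0(y,b)=Z_0(y)-Z_0(b)\frac{W_0(0,y)}{W_0(0,b)};
\end{equation}
see \cite[Theorem 8.1]{K} for $\beta=0$ and \cite{IP} for general $\beta$.

After each firing of $J=[c,d]\subset[0,b]$, the process reaches $b$ before passing below $c$ with probability $W(d-c)/W(b-c)$. Comparison with a geometric variable gives
\begin{equation}\label{bound}
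\E_yN_{\tau_b}(J)\le W(b)/W(|J|),\qquad y\le b .
\end{equation}
Relays with $d>b$ do not fire by time $\tau_b$. Hence $F^a_{\tau_b\wedge\sigma_a}>0$ a.s., and $U_m(a,y,b)>0$ whenever $U_0(a,y,b)>0$.

The next lemma describes the effect of adding an interval that is at least as long as those already present.

\begin{lemma}\label{renewal}
Let $J=[c,d]\subset[a,b]$ belong to $\Delta$, and let $m$ be carried by intervals of length at most $|J|$. Put $T=\tau_b\wedge\sigma_a$. Let $\xi$ be $\1(\tau_b<\sigma_a)$ or, when $a=0$, either this or $e^{\beta\Lambda_{\sigma_0}}\1(\sigma_0<\tau_b)$. For $y\in[a,b]$ put
\[
G(y)=\E_y[F^a_T\,\xi],\qquad u(y)=U_m(a,y,b),\qquad v(y)=\1(y\ge d)\,U_m(c,y,b).
\]
Then, for $p\ge0$ and $h=e^p-1$,
\begin{align}
G^{(p)}(y):=\E_y\big[F^a_T\,e^{-pN_T(J)}\xi\big]&=G(y)-\frac{h\,G(d)}{v(d)+h\,u(d)}\,\big(u(y)-v(y)\big),\label{step}\\
\E_y\big[F^a_T\,N_T(J)\,\xi\big]&=G(d)\,\frac{u(y)-v(y)}{v(d)} .\label{moment}
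\end{align}
\end{lemma}

\begin{proof}
Note that $u(d)$ and $v(d)$ are positive. Let $R$ be the first firing time of $J$, and put
\[
r(y)=\E_y[F^a_R;\,R\le T],\qquad g(y)=\E_y[F^a_T\,\xi;\,R>T].
\]
On $\{R\le T\}$ we have $\Lambda_R=d$ and $\xi=\xi\circ\vartheta_R$. By Lemma \ref{fresh}(ii) and \eqref{add}, we also have $F^a_T=F^a_R\,(F^a_T\circ\vartheta_R)$ and $N_T(J)=1+N_T(J)\circ\vartheta_R$ there. The strong Markov property gives
\begin{equation}\label{two}
G=g+G(d)\,r,\qquad G^{(p)}=g+e^{-p}G^{(p)}(d)\,r .
\end{equation}

To find $r$, take $\xi=\1(\tau_b<\sigma_a)$, so that $G=u$. We claim that then $g=v$. If $y<d$, the relay $J$ fires no later than $\tau_b$, so $g(y)=0$. If $y\ge d$, the event $\{\tau_b<\sigma_a,\,R>T\}$ equals $\{\tau_b<\sigma_c\}$. An interval $[c',d']$ with $c'<c$ and length at most $|J|$ has $d'<d\le y$. Its relay starts unarmed and, on this event, stays unarmed up to $\tau_b$. So $F^a_{\tau_b}=F^c_{\tau_b}$ on the event, which proves the claim. Therefore
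\[
r=(u-v)/u(d).
\]

Now let $\xi$ be either of the two variables. By \eqref{two}, $G^{(p)}=G+\varkappa r$ with $\varkappa=e^{-p}G^{(p)}(d)-G(d)$. Evaluating at $d$ gives $\varkappa\,(e^p-r(d))=-hG(d)$. Since $e^p-r(d)=h+v(d)/u(d)$, we obtain \eqref{step}. Dividing $G-G^{(p)}$ by $p$ and letting $p\downarrow0$ gives \eqref{moment}, by monotone convergence.
\end{proof}

\begin{theorem}\label{finite}
Let $\Lambda$ be a spectrally negative L\'evy process with nonmonotone paths. Let $J_j=[c_j,d_j]\in\Delta$, $1\le j\le n$, be numbered so that $|J_1|\le\dots\le|J_n|$, and let $m$ be the sum of point masses $p_j\ge0$ at $J_j$. For $0\le a\le b$ define
\begin{align}
W_j(a,b)&=W_{j-1}(a,b)+(e^{p_j}-1)\,\1(J_j\subset[a,b])\,
\frac{W_{j-1}(a,d_j)\,W_{j-1}(c_j,b)}{W_{j-1}(c_j,d_j)},\label{recW}\\
Z_j(b)&=Z_{j-1}(b)+(e^{p_j}-1)\,\1(J_j\subset[0,b])\,
\frac{Z_{j-1}(d_j)\,W_{j-1}(c_j,b)}{W_{j-1}(c_j,d_j)} .\label{recZ}
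\end{align}
Then, for $0\le a\le y\le b$,
\begin{equation}\label{exit}
U_m(a,y,b)=\frac{W_n(a,y)}{W_n(a,b)},\qquad
D_m(y,b)=Z_n(y)-Z_n(b)\,\frac{W_n(0,y)}{W_n(0,b)} .
\end{equation}
In the unbounded variation case it is assumed here that $|J_1|>0$ and $a<b$.
\end{theorem}

\begin{proof}
We use induction on $n$, for all $a,y,b$ at once. The case $n=0$ is \eqref{classical}. Write $J_n=[c,d]$ and $h=e^{p_n}-1$. If $J_n\not\subset[a,b]$, then either $J_n$ is not counted in $F^a$ or it does not fire by time $\tau_b$. In that case the last step changes neither side of the first identity. With $a=0$, the same holds for the second.

Suppose that $J_n\subset[a,b]$. Apply Lemma \ref{renewal} to $J_n$ and the measure formed by the first $n-1$ masses. By the induction hypothesis,
\[
u(y)=\frac{W_{n-1}(a,y)}{W_{n-1}(a,b)},\qquad
\frac{v(y)}{v(d)}=\1(y\ge d)\,\frac{W_{n-1}(c,y)}{W_{n-1}(c,d)} .
\]
Define the linear map $\mathcal Tf=f+h\,f(d)\,v/v(d)$ on functions on $[a,b]$. The recursions say that $W_n(a,\cdot)=\mathcal TW_{n-1}(a,\cdot)$ and, for $a=0$, that $Z_n=\mathcal TZ_{n-1}$.

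The constant $C=hG(d)/(v(d)+hu(d))$ satisfies $h\,(G(d)-Cu(d))=Cv(d)$. Hence \eqref{step} can be written as
\[
G^{(p_n)}=\mathcal T(G-Cu).
\]
For the upward exit, $G=u$, so $G^{(p_n)}$ is a constant multiple of $W_n(a,\cdot)$. The constant is fixed by $G^{(p_n)}(b)=1$. For the downward exit, $G=Z_{n-1}-Z_{n-1}(b)u$, so $G^{(p_n)}-Z_n$ is a constant multiple of $W_n(0,\cdot)$. The constant is fixed by $G^{(p_n)}(b)=0$. This proves \eqref{exit}.
\end{proof}

We return to the bounded variation process $\Lambda$ of the queue. Fix $x>0$, let $\Delta_x=\{J\in\Delta:J\subset[0,x]\}$, and let $m$ be a finite measure on $\Delta_x$. A \emph{scan} of $m$ is a kernel $(\kappa_s,\,0\le s\le S)$ of measures on $\Delta_x$, with uniformly bounded masses, such that:
\begin{itemize}
\item $m=\int_0^S\kappa_s\,ds$;
\item $\kappa_s$ is carried by intervals of a single length $\ell_s$, and $s\mapsto\ell_s$ is nondecreasing.
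\end{itemize}
A scan always exists. Take $S=m(\Delta_x)$, let $\ell_s$ be the quantile function of the image of $m$ under $J\mapsto|J|$, and let $\kappa_s$ be the conditional distribution of $J$ given $|J|=\ell_s$.

\begin{theorem}\label{general}
Let $\Lambda$ have bounded variation and drift $\delta>0$, and let $(\kappa_s)$ be a scan of a finite measure $m$ on $\Delta_x$. With $J=[c,d]$, the system
\begin{align}
\WW_s(a,b)&=W_0(a,b)+\int_0^s\!\int_{J\subset[a,b]}
\frac{\WW_r(a,d)\,\WW_r(c,b)}{\WW_r(c,d)}\,\kappa_r(dJ)\,dr,\label{flowW}\\
\ZZ_s(b)&=Z_0(b)+\int_0^s\!\int_{J\subset[0,b]}
\frac{\ZZ_r(d)\,\WW_r(c,b)}{\WW_r(c,d)}\,\kappa_r(dJ)\,dr,\label{flowZ}
\end{align}
for $0\le s\le S$ and $0\le a\le b\le x$, has exactly one bounded measurable solution with $\WW>0$. For $b\le x$, the identities \eqref{exit} hold with $(\WW_S,\ZZ_S)$ in place of $(W_n,Z_n)$.
\end{theorem}

\begin{proof}
A positive solution of \eqref{flowW} is at least $1/\delta$, and $w_1w_2/w_3$ is Lipschitz on bounded subsets of $[1/\delta,\infty)^3$. Gronwall's inequality gives uniqueness of $\WW$. Given $\WW$, equation \eqref{flowZ} is linear with a bounded kernel, so Picard iteration gives a unique bounded solution. It remains to construct $\WW$ and prove the identities.

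Put $m_s=\int_0^s\kappa_r\,dr$. This measure is carried by intervals of length at most $\ell_s$, so Lemma \ref{renewal} applies to $m_s$ and $\kappa_s$-almost every $J\subset[a,b]$. Denote the functions in that lemma by $G_s$, $u_s$ and $v_{s,J}$. By \eqref{bound}, the exponent of $F^a_T$ is a.s.\ finite and absolutely continuous in $s$. Differentiate pathwise, take expectations and use \eqref{moment} to get
\begin{equation}\label{ode}
\partial_sG_s(y)=-\int_{J\subset[a,b]}G_s(d)\,\frac{u_s(y)-v_{s,J}(y)}{v_{s,J}(d)}\,\kappa_s(dJ).
\end{equation}
This is meant in integrated form. By \eqref{bound} and \eqref{moment} the integrand lies in $[0,\delta W(x)]$, so $G_s(y)$ is Lipschitz in $s$.

Define
\[
\WW_s(a,b)=\frac{\exp\big(m_s\{[a,a]\}\big)}{\delta\,U_{m_s}(a,a,b)},
\]
where the mass of $[0,0]$ is zero. Then $\WW_0=W_0$ by \eqref{classical}, and $\WW\ge1/\delta$. Moreover $\WW$ is bounded. Indeed, $\pi=U_0(a,a,b)$ is at least $1/(\delta W^{(\alpha)}(x))$, and Jensen's inequality with \eqref{bound} gives
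\[
U_{m_s}(a,a,b)\ge\pi\exp\{-\delta W(x)\,m(\Delta_x)/\pi\}.
\]
Lemma \ref{fresh}(i) and the strong Markov property at $\tau_y$ give $U_{m_s}(a,a,b)=U_{m_s}(a,a,y)\,U_{m_s}(a,y,b)$. Thus
\begin{equation}\label{ratio}
U_{m_s}(a,y,b)=\WW_s(a,y)/\WW_s(a,b).
\end{equation}

Take $G_s=u_s$ and $y=a$ in \eqref{ode}. If $J\ne[a,a]$, then $v_{s,J}(a)=0$. If $J=[a,a]$, then $v_{s,J}=u_s$, so $J$ contributes nothing to \eqref{ode}; however, it contributes $\kappa_s\{[a,a]\}$ to $\partial_s\log\WW_s(a,b)$ through the numerator of $\WW_s$. Together with \eqref{ratio}, this gives
\[
\partial_s\log\WW_s(a,b)=\int_{J\subset[a,b]}\frac{u_s(d)}{v_{s,J}(d)}\,\kappa_s(dJ)
=\int_{J\subset[a,b]}\frac{\WW_s(a,d)\,\WW_s(c,b)}{\WW_s(a,b)\,\WW_s(c,d)}\,\kappa_s(dJ).
\]
So $\WW$ solves \eqref{flowW}, and \eqref{ratio} at $s=S$ is the first identity.

For the second, let $a=0$ and put
\[
k_{s,J}(y)=\frac{v_{s,J}(y)}{v_{s,J}(d)}=\1(y\ge d)\,\frac{\WW_s(c,y)}{\WW_s(c,d)} .
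\]
Since $v_{s,J}(b)=1$, equation \eqref{ode} becomes
\begin{equation}\label{linear}
\partial_sG_s(y)=\int_{J\subset[0,b]}G_s(d)\,\big[k_{s,J}(y)-k_{s,J}(b)\,u_s(y)\big]\,\kappa_s(dJ).
\end{equation}
Regard this as a linear equation for $G$ with a given bounded kernel. It is satisfied by $u_s$ and by $D_{m_s}(\cdot,b)$. By \eqref{flowZ}, $\partial_s\ZZ_s(y)=\int_{J\subset[0,b]}\ZZ_s(d)\,k_{s,J}(y)\,\kappa_s(dJ)$ for $y\le b$. The product rule now shows that $\ZZ_s-\ZZ_s(b)\,u_s$ also satisfies \eqref{linear}. It agrees with $D_{m_s}(\cdot,b)$ at $s=0$ by \eqref{classical}, and hence for all $s$ by Gronwall's inequality.
\end{proof}

Write $(W_m,Z_m)$ for the pair $(W_n,Z_n)$ of Theorem \ref{finite}, or for the pair $(\WW_S,\ZZ_S)$ of Theorem \ref{general} applied to the restriction of $m$ to $\Delta_x$.

\begin{corollary}[Joint law of $B$, $I$, $Q^*$ and all upcrossing numbers]\label{main}
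Suppose that (A1)--(A5) hold. Let $\alpha,\beta\ge0$ and $x>0$, and let $m$ be a measure on $\Delta$ with $m(\Delta_x)<\infty$. Then
\begin{equation}\label{mainformula}
E^0\Big[\exp\Big\{-\alpha B-\beta I-\int_\Delta N(J)\,m(dJ)\Big\}\,\1(Q^*\le x)\Big]
=1-\frac{Z_m(x)}{\delta\,W_m(0,x)} .
\end{equation}
\end{corollary}

\begin{proof}
On $\{Q^*\le x\}$ the field $N$ vanishes outside $\Delta_x$. By \eqref{dictionary} and Lemma \ref{same}, the left side is $D_m(0,x)$. No interval of $\Delta$ lies in $[0,0]$, so $Z_m(0)=1$ and $W_m(0,0)=1/\delta$.
\end{proof}

\begin{remark}
Finitely supported measures already determine all finite-dimensional distributions of $(B,I,Q^*,N)$. To evaluate \eqref{mainformula} for $n$ intervals, one needs \eqref{recW}--\eqref{recZ} only for $a\in\{0,c_1,\dots,c_n\}$ and $b\in\{d_1,\dots,d_n,x\}$. Given the initial values, this takes $O(n^3)$ arithmetic operations.
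\end{remark}

\begin{remark}
For distinct one-point intervals, every denominator in \eqref{recW}--\eqref{recZ} equals $1/\delta$. Taking the points in increasing order, one recovers the linear recursion for local times in \cite[Section 5.1]{NoP}, which extends that of \cite{LZ}. For nested intervals, the denominator at each step depends on the weights of the intervals inside $J_j$.
\end{remark}

\section{Marginal distributions}

In the rest of the paper (A1)--(A5) are in force. We write $\varphi=\Phi(0)$, which is positive by (A4).

\subsection{Removing the maximum}\label{nomax}

As $x\to\infty$, the ratios $W_0(a,x)/W^{(\alpha)}(x)$ and $Z_0(x)/W^{(\alpha)}(x)$ converge to
\[
W_0(a,\infty):=e^{-\Phi(\alpha)a},\qquad
Z_0(\infty):=\frac{\alpha-\psi(\beta)}{\Phi(\alpha)-\beta},
\]
the latter being read as $\psi'(\beta)$ if $\beta=\Phi(\alpha)$. See \cite[Chapter 8]{K} and \cite[Section 4]{KKS}. Divide \eqref{recW}--\eqref{recZ} by $W^{(\alpha)}(b)$ and let $b\to\infty$. It follows that, for finitely many intervals, \eqref{mainformula} holds with $x=\infty$ when the recursion is run from these initial values at $b=\infty$.

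\subsection{Upcrossing numbers}

Put $\rho(c,d)=e^{\varphi c}W(d-c)$. With $\alpha=\beta=0$, one interval $J=[c,d]$ and $h=e^p-1$, we get the modified geometric law
\[
E^0\big[e^{-pN(J)}\big]=1-\frac{h}{\delta\,(\rho(c,d)+hW(d))},\qquad E^0N(J)=\frac1{\delta\rho(c,d)} .
\]
For two intervals the dependence takes different forms in the nested and non-nested cases.

\begin{proposition}\label{cov}
Let $J_i=[c_i,d_i]\in\Delta$ and $\rho_i=\rho(c_i,d_i)$, $i=1,2$. Then
\[
E^0[N(J_1)N(J_2)]=\frac{W(d_1)+W(d_2)-A}{\delta\rho_1\rho_2},
\]
where
\[
A=\begin{cases}
\rho(c_1,d_2)&\text{if }c_1\le c_2\text{ and }d_1\le d_2,\\
\rho(c_2,d_1)+\rho(c_1,d_2)-\rho(c_2,d_1)\rho(c_1,d_2)/\rho_2&\text{if }J_1\subset J_2 .
\end{cases}
\]
Up to relabelling, these cases cover all pairs.
\end{proposition}

\begin{proof}
Number the intervals for the moment so that $|J_1|\le|J_2|$. Put $h_i=e^{p_i}-1$ and $\alpha=\beta=0$. By Section \ref{nomax},
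\[
\delta\Big(1-E^0\big[(1+h_1)^{-N(J_1)}(1+h_2)^{-N(J_2)}\big]\Big)
=\frac{h_1/\rho_1+h_2\,k\,Z_1(d_2)}{1+h_1W(d_1)/\rho_1+h_2\,k\,W_1(0,d_2)} .
\]
Here $Z_1(d_2)=1+h_1\1(d_1\le d_2)\rho(c_1,d_2)/\rho_1$, $\;W_1(0,d_2)=W(d_2)+O(h_1)$, and
\[
k=\frac{W_1(c_2,\infty)}{W_1(c_2,d_2)}
=\frac{\rho_1+h_1\1(c_2\le c_1)\rho(c_2,d_1)}{\rho_1\rho_2+h_1\1(J_1\subset J_2)\rho(c_2,d_1)\rho(c_1,d_2)} .
\]
The mixed derivative at $h_1=h_2=0$ gives the stated formula with
\[
A=\1(c_2\le c_1)\rho(c_2,d_1)+\1(d_1\le d_2)\rho(c_1,d_2)-\1(J_1\subset J_2)\frac{\rho(c_2,d_1)\rho(c_1,d_2)}{\rho_2}.
\]
If $J_1\subset J_2$, this is the second case. Otherwise exactly one of the first two terms is present, and it is $\rho$ evaluated at the convex hull of $J_1\cup J_2$. That is the first case, in either labelling. The two cases agree for nested intervals with a common endpoint.
\end{proof}

\subsection{Losses from buffers of several sizes}

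Let $0<K_1<\dots<K_n$ and $\gamma_1,\dots,\gamma_n>0$. Start from $V_0=W^{(\alpha)}$ and $Y_0=Z_0$. Given $V_{j-1}$ and $Y_{j-1}$, put
\[
w_j=V_{j-1}(K_j+\cdot),\qquad z_j=Y_{j-1}(K_j+\cdot),\qquad q_j=\gamma_j/w_j(0).
\]
Let $V_j=V_{j-1}$ and $Y_j=Y_{j-1}$ on $[0,K_j]$. Beyond $K_j$, with $*$ denoting convolution on $[0,\infty)$, let
\begin{equation}\label{series}
V_j(K_j+\cdot)=\sum_{k\ge0}q_j^k\,w_j^{*(k+1)},\qquad
Y_j(K_j+\cdot)=z_j+q_j\,z_j*V_j(K_j+\cdot).
\end{equation}
The series converges locally uniformly, since $w_j\le C$ on $[0,y]$ implies $w_j^{*(k+1)}\le C^{k+1}y^k/k!$ there. It is the series that produces $W^{(q)}$ from $W$, applied here to a shifted function. A hat will denote the Laplace transform.

\begin{proposition}[Joint law of the losses]\label{losses}
For $\alpha,\beta\ge0$ and $x>0$,
\begin{equation}\label{lossx}
E^0\Big[e^{-\alpha B-\beta I-\sum_j\gamma_jO(K_j)}\,\1(Q^*\le x)\Big]=1-\frac{Y_n(x)}{\delta\,V_n(x)} .
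\end{equation}
Put $\theta_0=\Phi(\alpha)$. For each $j$, the equation $q_j\hat w_j(\theta)=1$ has a unique root $\theta_j$ in $(\theta_{j-1},\infty)$, and
\begin{equation}\label{lossinf}
E^0\Big[e^{-\alpha B-\beta I-\sum_j\gamma_jO(K_j)}\Big]=1-\frac{q_n}{\delta}\,\hat z_n(\theta_n).
\end{equation}
\end{proposition}

\begin{proof}
Let $\nu_j$ be the image of Lebesgue measure on $[0,\infty)$ under $c\mapsto[c,c+K_j]$. By Lemma \ref{indicatrix}, $\sum_j\gamma_jO(K_j)=\int N\,dm$ with $m=\sum_j\gamma_j\nu_j$. Use the scan with $n$ consecutive stages in which stage $j$ has duration $\gamma_j$ and $\kappa_s$ is the restriction of $\nu_j$ to $\Delta_x$.

Suppose that stage $j$ starts from $\WW(a,b)=V_{j-1}(b-a)$ and $\ZZ=Y_{j-1}$, and measure $s$ from the start of the stage. Nothing changes for $b-a<K_j$ in \eqref{flowW}, or for $b<K_j$ in \eqref{flowZ}. For the other arguments, substitute $\WW_s(a,b)=f_s(b-a-K_j)$ and $\ZZ_s(b)=g_s(b-K_j)$. The system becomes
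\[
\partial_sf_s=\frac{f_s*f_s}{f_s(0)},\qquad \partial_sg_s=\frac{g_s*f_s}{f_s(0)},\qquad f_0=w_j,\quad g_0=z_j .
\]
Termwise differentiation shows that it is solved by
\[
f_s=\sum_{k\ge0}\Big(\frac{s}{w_j(0)}\Big)^kw_j^{*(k+1)},\qquad g_s=z_j+\frac{s}{w_j(0)}\,z_j*f_s ,
\]
for which $f_s(0)=w_j(0)$. At $s=\gamma_j$ these are the functions \eqref{series}. Uniqueness in Theorem \ref{general} and Corollary \ref{main} give \eqref{lossx}.

The transform $\hat V_0$ is finite on $(\theta_0,\infty)$ and tends to infinity as $\theta\downarrow\theta_0$. Suppose the same is true of $\hat V_{j-1}$ and $\theta_{j-1}$. Then $\hat w_j$ decreases continuously and strictly from $\infty$ to $0$ on $(\theta_{j-1},\infty)$, which gives the root $\theta_j$. Formula \eqref{lossx} for $j-1$ buffers implies $0\le z_j\le\delta w_j$, so $\hat z_j$ is finite on that interval too. For $\theta>\theta_j$, the two functions in \eqref{series} have transforms
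\[
\frac{\hat w_j}{1-q_j\hat w_j}\qquad\text{and}\qquad\frac{\hat z_j}{1-q_j\hat w_j}.
\]
The first tends to infinity as $\theta\downarrow\theta_j$, which completes the induction.

For $\theta>\theta_n$, it follows that $\hat z_n(\theta)/\hat w_n(\theta)$ is the average of $(Y_n/V_n)(K_n+y)$ with respect to the measure $e^{-\theta y}V_n(K_n+y)\,dy$. As $\theta\downarrow\theta_n$, the total mass of this measure tends to infinity, while the mass of each compact set stays bounded. The ratio $Y_n/V_n$ is bounded and monotone by \eqref{lossx}. Its limit at infinity is therefore $\hat z_n(\theta_n)/\hat w_n(\theta_n)=q_n\hat z_n(\theta_n)$, which proves \eqref{lossinf}.
\end{proof}

\section{Cycle formulae}

We now pass from the typical busy period to the one seen by a stationary observer, by the argument of \cite[Section 5]{KKS}. On $\{Q_0>0\}$, let $T_-\le0<T_+$ be the endpoints of the busy period containing the origin. Let $N$ and $Q^*$ refer to this busy period, and $I$ to the idle period after it. We show the dependence of $W_m$ and $Z_m$ on $\alpha$ by a superscript.

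\begin{proposition}[Joint law for the observed busy period]
Under the assumptions of Corollary \ref{main}, for $\alpha'\ge0$ with $\alpha'\ne\alpha$,
\[
E\Big[e^{-\alpha T_++\alpha'T_--\beta I-\int N\,dm}\,\1(Q^*\le x)\;\Big|\;Q_0>0\Big]
=\frac{\varphi}{\alpha-\alpha'}\bigg(\frac{Z^{\alpha}_m(x)}{W^{\alpha}_m(0,x)}-\frac{Z^{\alpha'}_m(x)}{W^{\alpha'}_m(0,x)}\bigg).
\]
\end{proposition}

\begin{proof}
The variable $\Xi=e^{-\beta I-\int N\,dm}\1(Q^*\le x)$ does not change when the origin is moved within a busy period. By the Palm inversion formula, the left side equals
\[
\frac1{E^0B}\,E^0\Big[\Xi\int_0^Be^{-\alpha(B-t)-\alpha't}\,dt\Big]
=\frac{E^0[\Xi e^{-\alpha'B}]-E^0[\Xi e^{-\alpha B}]}{(\alpha-\alpha')\,E^0B}.
\]
Apply \eqref{mainformula} and the identity $E^0B=1/(\delta\varphi)$ from \cite[Section 4.1]{KKS}.
\end{proof}

\section{Example: Brownian local time input}

Let $X$ be reflected Brownian motion with drift $-\mu$, where $0<\mu<1$, and normalise $L$ to have rate $\mu$. Put
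\[
f_\lambda(x)=\lambda\,e^{(\lambda^2-\mu^2)x/2}\,\mathrm{Erfc}\big(-\lambda\sqrt{x/2}\big).
\]
It is shown in \cite[Section 6]{KKS} that $\delta=1$, $\varphi=2(1-\mu)$ and
\[
W^{(\alpha)}=\frac{f_{\lambda_+}-f_{\lambda_-}}{\lambda_+-\lambda_-},\qquad \lambda_\pm=1\pm\sqrt{(1-\mu)^2+2\alpha}.
\]
By Section \ref{nomax}, the joint generating function of finitely many upcrossing numbers is thus a rational expression in exponentials and error functions.

The first step of Proposition \ref{losses} can also be made in closed form. Take $\alpha=\beta=0$ and one buffer of size $K$. For $\theta>\varphi$ put $r=\sqrt{2\theta+\mu^2}$. Since
\[
f_\lambda'(x)=\tfrac12(\lambda^2-\mu^2)f_\lambda(x)+\lambda^2e^{-\mu^2x/2}/\sqrt{2\pi x},
\]
integration by parts gives, for $\lambda\in\{\mu,2-\mu\}$,
\[
g_\lambda(\theta):=\int_0^\infty e^{-\theta y}f_\lambda(K+y)\,dy=\frac{2\,\big(r^2f_\lambda(K)-\lambda^2f_{-r}(K)\big)}{r^2(r^2-\lambda^2)} .
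\]
Hence $E^0e^{-\gamma O(K)}=1-\gamma/(\theta_1W(K))$, where $\theta_1>\varphi$ is the root of
\[
\gamma\,\big(g_{2-\mu}(\theta)-g_\mu(\theta)\big)=f_{2-\mu}(K)-f_\mu(K).
\]

\section{A further example}

Suppose that $\psi(\theta)=\delta\big(\theta-\lambda\theta/(\eta+\theta)\big)$ with $\lambda>\eta>0$. For $\delta<1$ the input is an exponential on--off source, and for $\delta=1$ the process $Q$ is an M/M/1 workload. In this case Proposition \ref{losses} is elementary for any number of buffers.

Take $\beta=0$ and $K_0=0$. On $[K_j,\infty)$ we have the linear system
\[
V_j'=a_jV_j+(\eta/\delta)\,Y_j,\qquad Y_j'=b_jV_j,
\]
with constant coefficients
\[
a_0=\lambda-\eta+\alpha/\delta,\quad b_0=\alpha,\qquad a_j=a_{j-1}+\gamma_j,\quad b_j=b_{j-1}+q_jz_j(0).
\]
For $j=0$ this is checked by Laplace transforms. For the induction step, \eqref{series} says that $f=V_j(K_j+\cdot)$ and $g=Y_j(K_j+\cdot)$ satisfy $f=w_j+q_jw_j*f$ and $g=z_j+q_jz_j*f$. Differentiating these, with $(w*f)'=w'*f+w(0)f$, gives the system for $j$.

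Since $(V_n,Y_n)=(V_j,Y_j)$ on $[K_j,K_{j+1}]$, the left side $H(x)$ of \eqref{lossx} solves
\[
H'(x)=\big(1-H(x)\big)\big(\lambda-\eta H(x)\big)-\frac\alpha\delta H(x)-\sum_{j:\,K_j\le x}\gamma_j\big(H(x)-H(K_j)\big),\qquad H(0)=0 .
\]
Between consecutive buffer sizes this is a Riccati equation with constant coefficients.

\end{document}
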